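# A Sharp Threshold for Imitating Hidden Semi-Markov Models with Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Evidence for non-geometric regime durations competes with two Markovian explanations: unrecognized sub-regimes and time-varying transitions. We determine how many states such an explanation needs when the data do come from a hidden semi-Markov model with negative-binomial sojourns. The smallest Kullback–Leibler divergence attained on $n$ observations by an $M$-state hidden Markov model is $n\exp(-M/C_\ast)$, up to a power of $M$. Here $C_\ast$ is a sum of ratios of complete elliptic integrals, one for each regime with non-integer size parameter. The arguments of these integrals measure how well long runs can be recognized through the emissions. Imitation therefore passes from impossible to asymptotically perfect at $C_\ast\log n+O(\log\log n)$ states. The lower bound allows arbitrary time-varying transitions and emissions, while the upper bound is attained by splitting each regime into homogeneous sub-regimes. The Bayesian information criterion selects at least $(C_\ast-o(1))\log n$ states, and slightly heavier penalties select $(C_\ast+o(1))\log n$. For Poisson sojourns, the required number of states has order $\log n/\log\log n$.

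*Keywords:* Explicit-duration model; Hankel matrix; Order selection; Phase-type distribution; Rational approximation.

## 1 Introduction

Hidden semi-Markov models (HSMMs) give each latent regime its own sojourn distribution. When an HSMM fits better than a hidden Markov model (HMM) with the same regimes, it is tempting to conclude that regimes age. Suherlan, Porcu and Maruotti (2026) show why this conclusion requires care. Their functional HSMM for air-quality curves has negative-binomial sizes below one. They observe that such sojourns are mixtures of geometric laws, so that seasonal transitions or merged sub-regimes could account for the fit. The mixing distribution is continuous, however, and a finite collection of sub-regimes can only approximate it. This raises a quantitative question. How many states does the Markovian explanation need before $n$ observations cannot refute it, and how many of them can time-varying transitions save?

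Representations of HSMMs by larger HMMs are well established. A negative-binomial sojourn with integer size has an exact finite representation (see Johnson and Willsky, 2014). For general sojourns, Langrock and Zucchini (2011) assign one state to each elapsed duration up to a cutoff. Hadj-Amar, Jewson and Fiecas (2023) and Koslik (2024) study the choice of this cutoff numerically. Pohle et al. (2017) show by simulation that neglected semi-Markov structure inflates the selected number of states. These contributions do not determine how small an adequate HMM can be.

Lower bounds usually rest on the low rank of the Hankel matrix linking the past and the future of an HMM (Finesso, Grassi and Spreij, 2010; Kotsalis and Shamma, 2015). Quadrature upper bounds have been paired with spectral lower bounds for Gaussian mixtures (Ma, Wu and Yang, 2024) and for linear predictors of long-memory processes (Song, 2026), giving the required model size up to constant factors. Exact exponents are classical in the rational approximation of Markov functions (Gonchar, 1978; Baratchart, Stahl and Wielonsky, 2001) and in the related spectral theory of Hankel matrices (Widom, 1966). Those results concern a prescribed norm. In an HSMM the durations are hidden, and the main difficulty is to find the norm in which their approximation errors become visible.

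We identify this norm and obtain the exact exponent. An error in the probability of a run of length $v$ is weighted according to the chance that two independent posterior draws of the latent path both contain that run. The resulting bounds match for all linearly independent emissions, however much they overlap. To our knowledge, neither the optimal number of states nor its insensitivity to time-varying parameters has been established before. Section 2 states the principal result, Section 3 treats order selection and Poisson sojourns, Section 4 evaluates the constant for the air-quality fits, and Section 5 concludes. Proofs are given in the appendices.

## 2 Semi-Markov model and hidden Markov imitation

### 2.1 Explicit-duration model

The latent path $S_1,S_2,\ldots$ takes values in $\{1,\ldots,K\}$ and consists of segments. The segment states form a Markov chain with transition matrix $P^\ast=(p^\ast_{hk})$, where $p^\ast_{kk}=0$. Given these states, the durations are independent, with probability mass function $\varphi_k$ in state $k$. The shifted negative-binomial sojourn with size $r_k>0$ and mean $1+m_k>1$ is

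$$
\varphi_k(v)=\frac{\Gamma(v-1+r_k)}{\Gamma(r_k)(v-1)!}(1-q_k)^{r_k}q_k^{v-1},\qquad v\ge1,\qquad q_k=\frac{m_k}{m_k+r_k}. \tag{1}
$$

Given the path, the observations $X_\ell$ are independent, with density $f_k$ when $S_\ell=k$. Their sample space is arbitrary, so they may be basis coefficients of curves. We write $P_n$ for the law of $X_{1:n}=(X_1,\ldots,X_n)$. The symbols $\mathbb P$ and $\mathbb E$ refer to the stationary two-sided version of the process.

### 2.2 Competing hidden Markov models

Let $\mathcal H_M$ be the class of homogeneous HMMs with at most $M$ states and arbitrary initial law, transitions and emissions. Let $\mathcal I_M\supset\mathcal H_M$ be the class in which the transition matrix and the emission laws may also change at every time point, according to any fixed schedule. It includes all calendar-dependent HMMs with $M$ states.

For a competitor $Q$, let $Q_n$ be its law of $X_{1:n}$. We use the total variation distance $\mathrm{TV}$, the Kullback–Leibler divergence $\mathrm{KL}$, and the Rényi divergence

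$$
\mathcal R(P_n,Q_n)=-2\log\int\sqrt{\mathrm dP_n\,\mathrm dQ_n}\ \le\ \mathrm{KL}(P_n\|Q_n).
$$

### 2.3 Run-overlap rates

For regime $k$, define

$$
\gamma_{k,v}(x_{1:v})=\mathbb P(S_1=\cdots=S_v=k\mid X_{1:v}=x_{1:v}),\qquad
\xi_k=\lim_{v\to\infty}\bigl(\mathbb E\,\gamma_{k,v}^2\bigr)^{1/v}. \tag{2}
$$

The expectation is the probability that two conditionally independent posterior draws both remain in regime $k$ throughout the window. For sojourns of the form (1), Lemma 1 shows that the limit exists and that

$$
q_k^2\le\xi_k\le q_k. \tag{3}
$$

The upper value is attained when the emissions have disjoint supports. Let $\mathcal K(x)=\int_0^{\pi/2}(1-x\sin^2\theta)^{-1/2}\,\mathrm d\theta$ be the complete elliptic integral of the first kind, and put

$$
\mathcal C(x)=\frac{\mathcal K(x)}{2\pi\,\mathcal K(1-x)},\qquad
C_\ast=\sum_{k:\,r_k\notin\mathbb N}\mathcal C(\xi_k). \tag{4}
$$

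Since $\mathcal C$ is increasing, (3) brackets $C_\ast$ in terms of the duration parameters alone.

### 2.4 Assumptions and principal result

**Assumption 1.**

- (A1) $K\ge2$, $p^\ast_{hk}>0$ for $h\ne k$, and the first segment begins at time 1.
- (A2) The densities $f_1,\ldots,f_K$ are linearly independent.
- (A3) The sojourns have the form (1), and at least one $r_k$ is not an integer.

Lemma 1 of Suherlan et al. (2026) verifies (A2) for their Gaussian, contaminated-Gaussian and multivariate-$t$ emissions. If all sizes are integers, the model is exactly an HMM with $\sum_k r_k$ states.

**Proposition 1 (Optimal hidden Markov approximation).** *Under Assumption 1 there are constants $a$ and $M_0$, depending only on the HSMM, such that the following statements hold for every $M\ge M_0$.*

*(i) For every $n\ge2M^2$ and every $Q\in\mathcal I_M$,*
$$
\mathcal R(P_n,Q_n)\ge n\,M^{-a}e^{-M/C_\ast}.
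$$

*(ii) There is a $Q\in\mathcal H_M$, with all emissions among $f_1,\ldots,f_K$, such that for every $n$,*
$$
\mathrm{KL}(P_n\|Q_n)\le n\,M^{a}e^{-M/C_\ast}.
$$

For (i), we construct statistics that read the elapsed and remaining duration of a run through the emissions with nearly the smallest possible variance. Any $M$-state competitor assigns conditional mean zero to some combination of them, and this yields a martingale test. For (ii), we discretize the geometric mixture by a rational quadrature adapted to $\xi_k$, and compare the two processes between sparsely revealed segment boundaries. Both arguments lead to the conformal modulus of the unit disc slit along $[0,\sqrt{\xi_k}]$, which explains (4).

**Proposition 2 (Sharp threshold).** *Under Assumption 1 there is a constant $A$ such that, as $n\to\infty$,*
$$
\inf_{Q\in\mathcal I_M}\mathrm{TV}(P_n,Q_n)\to1\quad\text{if } M\le C_\ast\log n-A\log\log n,
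$$
$$
\inf_{Q\in\mathcal H_M}\mathrm{TV}(P_n,Q_n)\to0\quad\text{if } M\ge C_\ast\log n+A\log\log n.
$$

This follows from Proposition 1, the nesting of the classes, the bound $1-\mathrm{TV}\le e^{-\mathcal R/2}$ and Pinsker's inequality. Thus arbitrary time variation saves at most $O(\log\log n)$ states.

**Remark 1 (Held-out likelihood).** By Markov's inequality, the log-likelihood ratio of $P_n$ to $Q_n$ exceeds $\mathcal R/2$ with $P_n$-probability at least $1-e^{-\mathcal R/4}$. Consider any member of $\mathcal I_M$ fitted to independent training data, with $M\le xC_\ast\log n$ and $0<x<1$. With probability tending to one, it loses at least $n^{1-x-o(1)}$ log-likelihood units on a held-out sequence of length $n$. Independence matters here, because a schedule chosen after seeing the sequence can simply reproduce it.

## 3 Order selection and other sojourn families

### 3.1 Penalized likelihood

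Suppose that homogeneous HMMs are fitted with emissions in a class $\mathcal F$ containing $f_1,\ldots,f_K$. We require a constant $d$ such that, for every $n\ge2$, there are at most $n^d$ densities with each $f\in\mathcal F$ bounded by $1+1/n$ times one of them. This holds for compactly parameterized families that are Lipschitz in the parameter with an integrable envelope.

Let $\ell_M$ be the supremum of the log-likelihood with $M$ states, and let $\tau_M\sim M^2$ be the parameter count. Let $\widehat M$ maximize

$$
\ell_M-\lambda_n\tau_M\log n,\qquad 1\le M\le n.
$$

The Bayesian information criterion (BIC) corresponds to $\lambda_n=1/2$.

**Proposition 3 (Selected number of states).** *Let Assumption 1 hold, with $\lambda_n\ge1/2$ and $\log\lambda_n=o(\log n)$. With probability tending to one,*
$$
\widehat M\ge C_\ast\log n-O\{\log\log n+\log(2\lambda_n)\}.
$$
*If also $\lambda_n\to\infty$, then $\widehat M/\log n\to C_\ast$ in probability.*

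The inflation reported by Pohle et al. (2017) is therefore unbounded for these sojourns.

### 3.2 Poisson and finite-support durations

Sojourns supported on $\{1,\ldots,V_{\max}\}$ have an exact representation with $KV_{\max}$ states. The shifted Poisson family lies between this case and the negative binomial.

**Proposition 4 (Poisson sojourns).** *Assume (A1) and (A2), and let every sojourn be shifted Poisson with positive parameter. Fix $\varepsilon\in(0,1)$. In either class of competitors, the least $M$ for which some $Q$ satisfies $\mathrm{TV}(P_n,Q_n)\le\varepsilon$ lies between*
$$
\Bigl(\frac K4-o(1)\Bigr)\frac{\log n}{\log\log n}\qquad\text{and}\qquad\bigl(K+o(1)\bigr)\frac{\log n}{\log\log n}.
$$

## 4 Application to the air-quality fits

As $x\to1$, we have $\mathcal C(x)=(2\pi^2)^{-1}\log\{16/(1-x)\}+O(1-x)$. The contribution of a persistent regime to $C_\ast$ is therefore logarithmic in $m_k/r_k$. By comparison, covering the longest run with one state per elapsed duration takes about $\log n/\log(1/q_k)$ states, and this coefficient of $\log n$ is approximately linear in $m_k/r_k$.

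Table 1 evaluates both coefficients at the station-level estimates of Suherlan et al. (2026), whose training sequences have length $n=2557$.

*Table 1. Leading terms at the published estimates. Ranges follow from (3) and cover all emissions satisfying (A2).*

| Station | Mean durations | Sizes | $C_\ast$ | $C_\ast\log n$ | $\sum_k1/\log(1/q_k)$ |
|---|---|---|---|---|---|
| Pascal Città Studi | 10.0, 16.4 | 0.36, 0.13 | 0.61–0.69 | 4.8–5.4 | 144 |
| Verziere | 7.6, 13.1 | 0.50, 0.15 | 0.56–0.64 | 4.4–5.0 | 95 |
| Pioltello Limito | 9.7, 15.8 | 0.34, 0.13 | 0.61–0.69 | 4.8–5.4 | 140 |
| Cormano | 12.3, 19.5 | 0.26, 0.13 | 0.65–0.73 | 5.1–5.7 | 187 |

The leading term is about five states at every station, which supports those authors' caution about merged sub-regimes. These values omit the remainder in Proposition 2 and are not finite-sample guarantees.

## 5 Conclusion

Imitating a negative-binomial HSMM on $n$ observations takes $C_\ast\log n+O(\log\log n)$ hidden Markov states. Homogeneous sub-regimes attain this number, and neither time variation nor different emissions improve its leading term. The original emissions enter that term only through the rates $\xi_k$.

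The HSMM is fixed in our asymptotics. The lower bound is not uniform as a size approaches an integer or as the emissions approach linear dependence. We have not obtained a matching upper bound on the order selected by BIC itself, nor the exact constant for Poisson sojourns.

## Appendix A Auxiliary lemmas

Positive constants $c,C,a$ depend only on the HSMM and may change between occurrences. We write $x\asymp y$ when $c\le x/y\le C$, and $x\lesssim_N y$ when $x\le(2N)^a y$. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$. Assumption 1 is in force unless stated otherwise.

### A.1 Dependence between adjacent windows

For a word $\mathbf s$ of states with runs $(b_1,u_1),\ldots,(b_j,u_j)$, let $\mathrm{pr}(\mathbf s)$ be its stationary probability, and put

$$
\omega(\mathbf s)=\prod_{i\le j}\varphi_{b_i}(u_i)\prod_{i<j}p^\ast_{b_ib_{i+1}}.
$$

Let $\vartheta_k>0$ be the stationary probability that a state-$k$ segment begins at a given time, and let $p_v$ be the stationary density of $X_{1:v}$. When $k$ is fixed we drop it from the notation and write

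$$
\alpha_v=\mathbb P(S_1=\cdots=S_v=k),\qquad z_v=\mathbb E\gamma_v^2,\qquad e_v=\int\gamma_vf_k^{\otimes v}.
$$

Then $\gamma_v=\alpha_vf_k^{\otimes v}/p_v$, taken as zero where $p_v=0$, and $e_v=z_v/\alpha_v$. All these quantities equal one for $v=0$.

**Lemma 1 (Polynomial decoupling).** *We have $\mathrm{pr}(\mathbf s)\asymp\omega(\mathbf s)$. If $Y,Y'\ge0$ are functions of the states and observations on adjacent windows of lengths $u$ and $v$, then $\mathbb E[YY']$ is within a factor $\{2\min(u,v)\}^a$ of $\mathbb EY\,\mathbb EY'$. The limit (2) exists and satisfies (3). The quantities $\alpha_v$, $z_v$ and $e_v$ are within a factor $(2v)^a$ of $q^v$, $\xi^v$ and $(\xi/q)^v$, respectively.*

*Proof.* By (1), $\varphi_k(v)\asymp v^{r_k-1}q_k^v$. Hence the survivor $\bar\varphi_k(v)=\sum_{w\ge v}\varphi_k(w)$ and its tail sum $\sum_{w\ge v}\bar\varphi_k(w)$ are both $\asymp\varphi_k(v)$. To obtain $\mathrm{pr}(\mathbf s)$ from $\vartheta_{b_1}\omega(\mathbf s)$, one replaces the first and last duration masses by survivors, or the single mass by the tail sum if there is only one run. This proves the first claim and the estimate for $\alpha_v$.

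If the adjoining letters of $\mathbf s$ and $\mathbf s'$ differ, the ratio $\omega(\mathbf s\mathbf s')/\{\omega(\mathbf s)\omega(\mathbf s')\}$ is an off-diagonal entry of $P^\ast$. Otherwise two runs of lengths $i,j$ merge, and the ratio is
$$
\frac{\varphi_k(i+j)}{\varphi_k(i)\varphi_k(j)}\asymp\min(i,j)^{1-r_k}.
$$
Conditional independence of the observations now gives the second claim. It also gives the same comparison between $p_{u+v}$ and $p_u\otimes p_v$.

Since $z_v=\alpha_v^2\int(f_k^{\otimes v})^2/p_v$, it follows that
$$
|\log z_{u+v}-\log z_u-\log z_v|\le a\log(2v).
$$
Iterating with $v$ fixed shows that every limit point of $N^{-1}\log z_N$ is within $av^{-1}\log(2v)$ of $v^{-1}\log z_v$. This proves the existence of $\xi$ and the estimates for $z_v$ and $e_v$. Finally, $0\le\gamma_v\le1$ and $\mathbb E\gamma_v=\alpha_v$ give $\alpha_v^2\le z_v\le\alpha_v$, which proves (3). ∎

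### A.2 Approximation of a single sojourn distribution

Fix a regime with $r=J+\beta$, where $J\ge0$ is an integer and $0<\beta<1$. Put $\kappa=\sqrt\xi$, so that $q\le\kappa<1$. Let $\nu$ be the $\mathrm{Beta}(\beta,1-\beta)$ law. The sojourn law with size $\beta$ and the same $q$ is

$$
\varphi^\circ(v)=(1-q)^\beta\int_0^1(qt)^{v-1}\nu(\mathrm dt), \tag{A.1}
$$

which is the mixture representation used by Suherlan et al. (2026). The law $\varphi$ is the convolution of $\varphi^\circ$ with $J$ copies of the geometric law $(1-q)q^i$, $i\ge0$.

We use the following facts about the Grötzsch ring (Lehto and Virtanen, 1973, Chapter II). For $0<x<1$, the slit unit disc $\mathbb D\setminus[0,x]$ is conformally equivalent to the annulus $e^{-\mu(x)}<|\zeta|<1$, where

$$
\mu(x)=\frac\pi2\,\frac{\mathcal K(1-x^2)}{\mathcal K(x^2)}<\log\frac4x,
$$

and $\mu$ is a decreasing bijection from $(0,1)$ to $(0,\infty)$. Let $\zeta_x$ be the conformal map that preserves the unit circle and fixes $1$. It commutes with complex conjugation, and it sends the two sides of each point of the slit to conjugate points of the inner circle. We abbreviate $\mu=\mu(\kappa)$, so that

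$$
\mathcal C(\xi)=1/(4\mu). \tag{A.2}
$$

Below, $H^2$ is the Hardy space of the disc, normed by the $\ell^2$ norm of the Taylor coefficients. The next two lemmas adapt classical rational approximation arguments (Gonchar, 1978). The Blaschke product in the first is of the Chebyshev type studied by Ng and Tsang (2015).

**Lemma 2 (Phase-type approximation).** *For every $m\ge1$ there is a probability mass function $\psi$, the absorption-time law of a Markov chain with $m+J+2$ transient states, such that for all $v\ge1$,*
$$
|\psi(v)-\varphi(v)|\le Ce^{-2m\mu}(q/\kappa)^v,\qquad e^{-Cv}\le\psi(v)\le Cv\,\varphi(v).
$$

*Proof.* Choose $x$ with $\mu(x)=m\mu$, and set $B=\zeta_x^{-1}\circ(\zeta_\kappa)^m$. Its boundary values on the two sides of $[0,\kappa]$ agree, so $B$ extends holomorphically to $\mathbb D$ by Morera's theorem. It is a proper self-map of the disc of degree $m$, hence a Blaschke product. Its zeros $s_1,\ldots,s_m$ lie in $[0,\kappa]$, and on this interval $|B|\le x<4e^{-m\mu}$.

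Put $\Delta(t)=(1-qt)\prod_i(1-s_i\kappa t)^2$, which is positive on $[0,1]$. Take the Gaussian quadrature with $m+2$ nodes for the measure $\nu/\Delta$, and multiply each weight by the value of $\Delta$ at its node. The resulting positive measure $\nu_m$ on $(0,1)$ agrees with $\nu$ on every function $\Pi/\Delta$, where $\Pi$ is a polynomial of degree at most $2m+3$. In particular, it agrees with $\nu$ on $1$, $t$ and $(1-qt)^{-1}$. Replacing $\nu$ by $\nu_m$ in (A.1) therefore defines a probability mass function $\psi^\circ$, which is a mixture of $m+2$ geometric laws.

The orthogonal complement of $B^2H^2$ consists of the functions $\Pi(s)/\prod_i(1-s_is)^2$ with $\deg\Pi<2m$. For $j\ge0$, write $s^j=R_0(s)+B(s)^2R_1(s)$, with $R_0$ in this complement and $\|R_1\|_{H^2}\le1$. The quadrature is exact for $R_0(\kappa t)$, and $|R_1|\le(1-\kappa^2)^{-1/2}$ on $[0,\kappa]$. Thus
$$
\Bigl|\int(\kappa t)^j\,\mathrm d(\nu-\nu_m)\Bigr|\le Ce^{-2m\mu},
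\qquad\text{so}\qquad
|\psi^\circ(v)-\varphi^\circ(v)|\le Ce^{-2m\mu}(q/\kappa)^v.
$$

Let $\psi$ be the convolution of $\psi^\circ$ with the $J$ geometric laws. Each of them requires one further state, which is skipped with probability $1-q$. Each multiplies the error bound by at most $\sum_i(1-q)q^i(\kappa/q)^i=(1-q)/(1-\kappa)$. This proves the first inequality.

Since $\psi^\circ(v)\le q^{v-1}$, we have $\psi(v)\le Cv^Jq^v\le Cv\varphi(v)$. Since $\nu_m$ is a probability measure with mean $\beta$, Jensen's inequality gives $\psi(v)\ge(1-q)^r(q\beta)^{v-1}$. ∎

**Lemma 3 (Singular values of the duration matrix).** *For every $m\ge1$ there is an integer $D\le Cm$ such that $\kappa^{-D}\lesssim_m e^{m\mu}$ and the matrix*
$$
\Phi=\bigl((\kappa/q)^{u+w}\varphi(u+w)\bigr)_{1\le u,w\le D}
$$
*satisfies $\sigma_m(\Phi)\gtrsim_m e^{-2m\mu}$.*

*Proof.* Put $\Omega_0=1$ and $\Omega_j=\zeta_\kappa^j+e^{-2j\mu}\zeta_\kappa^{-j}$ for $j\ge1$. On the slit, where $\zeta_\kappa=e^{-\mu\pm\mathrm i\theta}$, we have $\Omega_j=2e^{-j\mu}\cos j\theta$ from both sides. Hence each $\Omega_j$ is holomorphic on $\mathbb D$, has real Taylor coefficients and is bounded by 2.

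For a unit vector $y\in\mathbb R^m$, the function $\Omega=\sum_{j=0}^{m-1}y_j\Omega_j$ has $H^2$ norm at most $2\sqrt m$. Averaging its square over $\theta$ gives $\max_{[0,\kappa]}|\Omega|\ge e^{-m\mu}$. Let $d$ be the least positive integer with
$$
2\sqrt m\,\kappa^d(1-\kappa^2)^{-1/2}\le e^{-m\mu}/2.
$$
Truncating the Taylor series of $\Omega$ below degree $d$ changes its values on $[0,\kappa]$ by at most $e^{-m\mu}/2$. The truncations therefore span an $m$-dimensional space of polynomials $\Pi$ on which

$$
\max_{[0,\kappa]}|\Pi|\ge\frac{e^{-m\mu}}{4\sqrt m}\|\Pi\|_{H^2}. \tag{A.3}
$$

Set $D=d+J$, which has the stated size. Undoing the $J$ convolutions gives, for $J<u,w\le D$,
$$
\sum_{i=0}^J\binom Ji(-\kappa)^i\Phi_{u,w-i}=(1-q)^r\frac\kappa q\int(\kappa t)^{u+w-1}\nu(\mathrm dt).
$$
The resulting $d\times d$ matrix $\Phi'$ is positive semidefinite and satisfies $\sigma_m(\Phi')\le2^J\sigma_m(\Phi)$. Its quadratic form at the coefficient vector of $\Pi$ is a constant multiple of $\int\Pi(\kappa t)^2t^{2J+1}\nu(\mathrm dt)$.

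By Markov's polynomial inequality, the derivative of $\Pi(\kappa t)$ on $[0,1]$ is at most $2d^2$ times its maximum modulus. Hence $|\Pi(\kappa t)|$ is at least half that maximum on an interval of length $1/(4d^2)$. The density of $\nu$ is bounded below, so the quadratic form is at least $cd^{-4J-4}\max_{[0,\kappa]}\Pi^2$. Now (A.3) and the min–max principle complete the proof. ∎

### A.3 Observable duration statistics

By (A2), there are bounded functions $g_k$ with $\int g_kf_h=\mathbf 1\{h=k\}$. They can be taken to be linear combinations of the ratios $f_h/\sum_jf_j$, because the matrix with entries $\int f_hf_k/\sum_jf_j$ is positive definite.

For a fixed regime $k$, let $U^+$ be the number of consecutive states equal to $k$ from time 1 onward. Let $U^-$ be the corresponding number from time 0 backward.

**Lemma 4 (Reading a run length through the emissions).** *For every $D\ge1$ there are functions $F_1,\ldots,F_D$ of $X_{1:D+1}$ with the following properties.*

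*(a) $\mathbb E[F_v\mid S]=0$ unless $1\le U^+\le v$.*

*(b) $\mathbb E[F_v\mid U^+=w]=A^+_{vw}(\kappa/q)^w$ for $1\le v,w\le D$, where $\|A^+-I\|\le1/2$.*

*(c) $\mathbb EF_v^2\lesssim_D1$ and $\sup|F_v|\lesssim_D\kappa^{-D}$.*

*There are functions $G_1,\ldots,G_D$ of $X_{-D:0}$ with the same properties relative to $U^-$ and a matrix $A^-$.*

*Proof.* Let $b\ge1$ be an integer to be chosen. For each $v$, put $u=\max(v-1-b,0)$ and
$$
F_v=\Bigl(\frac\kappa q\Bigr)^v g_k(X_1)\,\frac{\gamma_u(X_{2:u+1})}{e_u}\,\Bigl\{\prod_{\ell=u+2}^{v}g_k(X_\ell)\Bigr\}\{1-g_k(X_{v+1})\}.
$$
The posterior factor covers most of the run at low variance, and the remaining factors locate its end.

Given the path, $g_k(X_\ell)$ has mean $\mathbf 1\{S_\ell=k\}$. This proves (a). It also shows that $A^+_{vv}=1$, and that $A^+_{vw}=0$ when $w>u$ and $w\ne v$.

It remains to bound $A^+_{vw}\ge0$ for $1\le w\le u$, in which case $v=u+b+1$. For $j<u$, Lemma 1 applied to the numerator and denominator of Bayes' formula gives
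$$
\mathbb P(S_1=\cdots=S_j=k\mid X_{1:u})\lesssim_D\gamma_j(X_{1:j}).
$$
Since $\gamma_up_u=\alpha_uf_k^{\otimes u}$, it follows that
$$
\mathbb E\bigl[\gamma_u(X_{1:u})\mathbf 1\{S_1=\cdots=S_j=k\}\bigr]\lesssim_D\alpha_ue_j. \tag{A.4}
$$

The event $U^+=w$ has probability $\vartheta_k\bar\varphi(w)\asymp\alpha_w$ and forces the first $w-1$ states of the window $2,\ldots,u+1$ to equal $k$. A nonzero contribution also requires the $b$ states at $u+2,\ldots,v$ to equal $k$. Decoupling these two windows by Lemma 1 and using (A.4), we obtain
$$
A^+_{vw}\lesssim_D\Bigl(\frac\kappa q\Bigr)^{v-w}\frac{\alpha_b\,\alpha_u\,e_{w-1}}{\alpha_w\,e_u}
\lesssim_D\kappa^b\Bigl(\frac q\kappa\Bigr)^{u-w}\le\kappa^b.
$$
The implied exponent does not depend on $b$. We can therefore choose $b=O(\log2D)$ so that every off-diagonal entry is at most $1/(2D)$, which proves (b).

With this choice, $F_v$ has $O(\log2D)$ factors involving $g_k$, so $|F_v|\lesssim_D\kappa^{-u}\gamma_u(X_{2:u+1})$. Then (c) follows from $\gamma_u\le1$ and $z_u\lesssim_D\kappa^{2u}$.

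To define $G_v$, reflect the positions by $\ell\mapsto1-\ell$, keeping the arguments of $\gamma_u$ in chronological order. Lemma 1 is symmetric in its two windows, so the same proof applies. ∎

### A.4 A test against time-varying competitors

**Lemma 5 (Rank test).** *Assume (A1), with negative-binomial or Poisson sojourns. Let $G$ and $F$ be vector-valued functions of $X_{-D:0}$ and $X_{1:D+1}$, where $D+1\le M^2/3$, and put $H=\mathbb E[GF^\top]$. Suppose that $\sigma,\Gamma>0$ satisfy*
$$
\sigma_{M+1}(H)\ge\sigma,\qquad\mathbb E\bigl[\|G\|^2\|F\|^2\bigr]\le\Gamma,\qquad\sigma\sup\|G\|\|F\|\le\Gamma,\qquad\sigma^2/\Gamma\ge e^{-M^{3/2}}.
$$
*If $M$ is sufficiently large and $n\ge2M^2$, then every $Q\in\mathcal I_M$ satisfies*
$$
\mathcal R(P_n,Q_n)\ge\frac{n\sigma^2}{48M^2\Gamma}.
$$

*Proof.* Put $N=\lfloor n/M^2\rfloor-1\ge n/(3M^2)$. For $1\le j\le N$, let $G^{(j)}$ and $F^{(j)}$ be the statistics shifted by $t_j=jM^2$.

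Choose a unit vector $y_j$ in the span of the leading $M+1$ right singular vectors of $H$ such that, under $Q$, the variable $y_j^\top F^{(j)}$ has mean zero given each hidden state at time $t_j$. This is possible because there are at most $M$ linear conditions. Put
$$
x_j=\frac{Hy_j}{\|Hy_j\|},\qquad W_j=(x_j^\top G^{(j)})(y_j^\top F^{(j)}),\qquad\theta=\frac\sigma{4\Gamma},\qquad Z=\prod_{j=1}^N(1+\theta W_j).
$$
We have $|\theta W_j|\le1/4$. The Markov property under $Q$ gives $E_Q[W_j\mid X_{1:t_j}]=0$, and hence $E_QZ=1$.

Under the stationary HSMM, $\mathbb EW_j=\|Hy_j\|\ge\sigma$ and $\mathbb EW_j^2\le\Gamma$. Therefore
$$
\mathbb E(1+\theta W_j)^{-1}\le1-\theta\sigma+2\theta^2\Gamma=1-\frac{\sigma^2}{8\Gamma}.
$$

Both sojourn families have hazards bounded below and give positive mass to durations 1 and 2. From any state and elapsed duration, a state-1 segment therefore begins exactly three steps later with probability at least $c$. By Doeblin's condition, the chain of states and elapsed durations is uniformly geometrically ergodic.

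The windows are at distance at least $M^2/3$ from each other and from time 1. Under $P_n$, conditioning on the earlier windows thus changes the last expectation by at most $Ce^{-cM^2}\le\sigma^2/(16\Gamma)$. Hence $E_{P_n}Z^{-1}\le\exp\{-N\sigma^2/(16\Gamma)\}$. The conclusion follows from the Cauchy–Schwarz inequality
$$
\Bigl(\int\sqrt{\mathrm dP_n\,\mathrm dQ_n}\Bigr)^2\le E_{P_n}Z^{-1}\;E_QZ.\qquad∎
$$

## Appendix B Proof of the principal proposition

Put $\delta=\exp\{-M/(2C_\ast)\}$, $\kappa_k=\sqrt{\xi_k}$ and $\mu_k=\mu(\kappa_k)$. Each regime with non-integer size will receive an integer degree $M_k=M\mathcal C(\xi_k)/C_\ast+O(1)$. By (A.2), any such choice satisfies

$$
e^{-2M_k\mu_k}\asymp\delta. \tag{B.1}
$$

### B.1 Lower bound

*Step 1: choice of statistics.* Only regimes with non-integer size are used. Choose the degrees so that $\sum_kM_k\ge M+K+1$. Let $D_k$ and $\Phi_k$ be given by Lemma 3 with $m=M_k$. Stack the statistics of Lemma 4 for these regimes into vectors $G$ and $F$.

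We have $D_k=O(M)$ and $\kappa_k^{-D_k}\lesssim_M\delta^{-1/2}$. Lemmas 1 and 4(c) therefore give

$$
\mathbb E\bigl[\|G\|^2\|F\|^2\bigr]\lesssim_M1,\qquad\sup\|G\|\|F\|\lesssim_M\delta^{-1}. \tag{B.2}
$$

*Step 2: diagonal blocks.* For regime $k$ and $u,w\ge1$, the event $\{U^-=u,U^+=w\}$ says that one segment occupies exactly the times $1-u,\ldots,w$. It has probability $\vartheta_k\varphi_k(u+w)$. Given this event, the past and future are independent, with their laws given $U^-=u$ and $U^+=w$, respectively.

By Lemma 4(a) and (b), the corresponding diagonal block of $H=\mathbb E[GF^\top]$ is
$$
H_{kk}=\vartheta_kA_k^-\Phi_k(A_k^+)^\top.
$$
Lemma 3 and (B.1) give $\sigma_{M_k}(H_{kk})\ge\vartheta_k\sigma_{M_k}(\Phi_k)/4\gtrsim_M\delta$.

*Step 3: off-diagonal blocks.* For $h\ne k$, only paths with $S_0=h$ and $S_1=k$ contribute to $H_{hk}$. A new segment then begins at time 1, so
$$
\mathbb E[G_{h,u}F_{k,v}]=\mathbb E\bigl[G_{h,u}\mathbf 1\{S_1=k\}\bigr]\;\mathbb E[F_{k,v}\mid\text{a state-}k\text{ segment begins at }1].
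$$
The off-diagonal blocks in each block column together have rank at most one. Thus $H$ differs from its block-diagonal part by a matrix of rank at most $K$. Since $\sum_kM_k\ge M+K+1$, we obtain $\sigma_{M+1}(H)\gtrsim_M\delta$.

By (B.2), Lemma 5 applies with $\sigma=\delta M^{-a}$ and $\Gamma=M^a$ for a suitable $a$. This proves Proposition 1(i). ∎

### B.2 Upper bound

*Step 1: construction.* Choose the degrees so that $\sum_kM_k\le M-\sum_{k=1}^K(\lceil r_k\rceil+1)$. For non-integer $r_k$, let $\psi_k$ be given by Lemma 2 with $m=M_k$. For integer $r_k$, take $\psi_k=\varphi_k$, which is a convolution of geometric laws and requires $r_k$ states. Replacing each $\varphi_k$ by $\psi_k$, with all other parameters unchanged, defines a model $Q\in\mathcal H_M$.

The relative errors $h_k=\psi_k/\varphi_k-1$ satisfy

$$
|h_k(v)|\le Cv\min(\delta\kappa_k^{-v},1). \tag{B.3}
$$

Using $\min(x,1)^2\le\sqrt x$ and $q_k/\sqrt{\kappa_k}<1$, we also obtain

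$$
\chi:=\max_k\sum_v\varphi_k(v)h_k(v)^2\le C\sqrt\delta. \tag{B.4}
$$

*Step 2: reduction to one block.* Under both models, mark the end of each segment independently with probability $\eta=1/M$. The marks divide the sequence into blocks. The record $O$ of a block consists of its length $T$, its observations and the first state of the next block.

Given its initial state, a block is independent of the earlier blocks, and the first $n$ records determine $X_{1:n}$. By data processing and the chain rule, $\mathrm{KL}(P_n\|Q_n)$ is at most $n$ times the largest divergence between the two laws of $O$, over initial states. Fix an initial state, and let $E$ denote expectation for one block of the true model.

The likelihood ratio of the complete block is $\mathcal L=\prod_j\{1+h_{b_j}(V_j)\}$, where $(b_j,V_j)$ are its segments. The likelihood ratio of the record is $L=E[\mathcal L\mid O]$, and Lemma 2 gives $L\ge e^{-CT}$.

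The sojourns of both models have an exponential moment bounded uniformly in $M$. A block longer than $x$ either has more than $cx$ segments, or its first $\lfloor cx\rfloor$ durations have sum exceeding $x$. For small $c$, a Chernoff bound gives $\Pr(T>x)\le Ce^{-cx/M}$ under both models.

The divergence of the record is $E[L-1-\log L]$. On $\{T>M^3\}$ we bound the integrand by $L+CT$. Elsewhere we use $x-1-\log x\le4(x-1)^2\{1+\log_+(1/x)\}$. This gives

$$
E[L-1-\log L]\le CM^3\,E\bigl[(L-1)^2\mathbf 1\{T\le M^3\}\bigr]+Ce^{-cM^2}. \tag{B.5}
$$

*Step 3: visibility of a single segment.* Let $\mathcal E=\mathcal E(t,k,v)$ be the event that the block contains a state-$k$ segment occupying exactly $t+1,\ldots,t+v$. Let $\mathcal L_t$ be the part of the product $\mathcal L$ contributed by segments completed by time $t$. We claim that

$$
E\bigl[(E[\mathcal L_t\mathbf 1_{\mathcal E}\mid O])^2\bigr]\le CM(2v)^a(1-\eta)^{-v}\kappa_k^{2v}. \tag{B.6}
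$$

By (B.4), $\chi\le\eta/2$ for large $M$. Since $\sum_v\varphi_k(v)h_k(v)=0$, summing over the number of completed segments gives

$$
E\bigl[\mathcal L_t^2\mathbf 1\{\text{a segment of the block begins at }t+1\}\bigr]\le\sum_{j\ge0}\{(1+\chi)(1-\eta)\}^j\le2M. \tag{B.7}
$$

By Jensen's inequality, this proves (B.6) for $v\le2$.

For $v\ge3$, let $\mathcal E'\supset\mathcal E$ be the event that, within the block, a state-$k$ segment begins at $t+1$ and a state-$k$ segment ends at $t+v$. Let $\mathcal G$ be the $\sigma$-field generated by $O$, $\mathbf 1_{\mathcal E'}$ and the states up to time $t$.

Given $\mathcal E'$, the states and observations on $t+1,\ldots,t+v$ are independent of the rest of the block. The word of states has the form $\mathbf s=(k,\mathbf s',k)$, with probability proportional to $\omega(\mathbf s)(1-\eta)^{\mathrm{runs}(\mathbf s)-1}$. Lemma 1 gives $\omega(k,\mathbf s',k)\asymp\mathrm{pr}(\mathbf s')$. The two endpoint emission densities cancel in Bayes' formula, so
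$$
E[\mathbf 1_{\mathcal E}\mid\mathcal G]\le C(1-\eta)^{-v}\gamma_{k,v-2}(X_{t+2:t+v-1}).
$$

By Jensen's inequality, the left side of (B.6) is at most $E[\mathcal L_t^2\mathbf 1_{\mathcal E}E[\mathbf 1_{\mathcal E}\mid\mathcal G]]$. On $\mathcal E$, the observations in the segment are independent draws from $f_k$. By (B.7), the last expectation is therefore at most
$$
CM(1-\eta)^{-v}\varphi_k(v)\,e_{v-2}.
$$
Lemma 1 now gives (B.6).

*Step 4: summation.* Telescoping the product yields
$$
\mathcal L-1=\sum_{t\ge0}\sum_k\sum_{v\ge1}h_k(v)\,\mathcal L_t\mathbf 1_{\mathcal E(t,k,v)}.
$$
The event $\{T\le M^3\}$ is determined by $O$, and only $t<M^3$ contributes on it. Minkowski's inequality, (B.3) and (B.6) give
$$
\bigl(E[(L-1)^2\mathbf 1\{T\le M^3\}]\bigr)^{1/2}\le CM^{7/2}\sum_k\sum_{v\ge1}v^a(1-\eta)^{-v/2}\min(\delta,\kappa_k^v).
$$

Split the inner sum at $v_0=\lceil\log\delta/\log\kappa_k\rceil=O(M)$. Up to $v_0$, the factor $(1-\eta)^{-v/2}$ is bounded. Beyond $v_0$, the factors $\kappa_k^v(1-\eta)^{-v/2}$ decrease geometrically from $O(\delta)$, with ratio at most $\sqrt{\kappa_k}$ for large $M$. The right side is thus $\lesssim_M\delta$. Substitution in (B.5) proves Proposition 1(ii). ∎

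## Appendix C Order selection and Poisson sojourns

### C.1 Proof of Proposition 3

Constants in this proof may also depend on $\mathcal F$ and on the sequence $\tau_M$.

*Step 1: a uniform likelihood bound.* Round all initial and transition probabilities upward to multiples of $1/(nM)$ and renormalize. Replace each emission by a bounding density from Section 3.1. For each $M\le n$, this produces at most $\exp(CM^2\log n)$ members of $\mathcal H_M$. The likelihood of every candidate model is at most $(1+1/n)^{2n}\le e^2$ times that of one of them.

Let $\ell_\ast$ be the true log-likelihood, and put $\mathcal R_M=\inf_{Q\in\mathcal H_M}\mathcal R(P_n,Q_n)$. For a fixed $Q\in\mathcal H_M$, Markov's inequality shows that its log-likelihood exceeds $\ell_\ast-\mathcal R_M+x$ with probability at most $e^{-x/2}$. By a union bound, with probability tending to one,
$$
\ell_M\le\ell_\ast-\mathcal R_M+CM^2\log n\qquad\text{for all }M\le n.
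$$

*Step 2: comparison with an adequate model.* Put $M^+=\lceil C_\ast\log n+A\log\log n\rceil$, with $A$ large. The model of Proposition 1(ii) with $M^+$ states is a candidate, and its total variation distance from $P_n$ tends to zero. Hence $\ell_{M^+}\ge\ell_\ast-1$ with probability tending to one. On both events, the definition of $\widehat M$ gives
$$
\mathcal R_{\widehat M}+\lambda_n\tau_{\widehat M}\log n\le\lambda_n\tau_{M^+}\log n+C\widehat M^2\log n+1.
$$

If $\widehat M\le M^+$, then $\mathcal R_{\widehat M}\le C\lambda_n\log^3n$. Since $\mathcal R_M$ is nonincreasing, Proposition 1(i), applied at $\max(\widehat M,M_0)$, gives the stated lower bound. If $\widehat M>M^+$ and $\lambda_n\to\infty$, division by $\lambda_n\log n$ gives $\widehat M^2\le(1+o(1))(M^+)^2$. This proves the second claim. ∎

### C.2 Proof of Proposition 4

*Step 1: upper bound.* Fix $\epsilon>0$ and truncate every duration at $V_0=\lceil(1+\epsilon)\log n/\log\log n\rceil$. The result is a homogeneous HMM with $KV_0$ states. At most $n$ segments meet the observation window, and each is altered with probability $n^{-1-\epsilon+o(1)}$. The total variation distance therefore tends to zero.

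*Step 2: lower bound.* Put $D=\lceil(M+K+1)/K\rceil$. For every $k$ and $v\le D$, take
$$
F_{k,v}=\{1-g_k(X_{v+1})\}\prod_{\ell=1}^{v}g_k(X_\ell),
$$
and let $G_{k,v}$ be its reflection. These statistics are bounded by $e^{CM}$. As in Appendix B.1, the matrix $H$ differs by rank at most $K$ from the block-diagonal matrix with blocks $\vartheta_k(\varphi_k(u+w))_{u,w\le D}$. Up to diagonal scalings with entries between $e^{-CD}$ and $e^{CD}$, each block is $\Xi=(1/(u+w-1)!)_{u,w\le D}$.

For $y\in\mathbb R^D$, define the polynomial $\Pi(x)=\sum_{j=0}^{D-1}y_{D-j}\,x(x-1)\cdots(x-j+1)$. Then
$$
\Pi(u+D-1)=(u+D-1)!\,(\Xi y)_u,\qquad 1\le u\le D.
$$
Lagrange interpolation from the points $D,\ldots,2D-1$ bounds $|\Pi|$ on $\{0,\ldots,D-1\}$ by $8^D(2D)!\,\|\Xi y\|$. Since $j!\,y_{D-j}$ is the $j$th forward difference of $\Pi$ at zero, $\max_w|y_w|\le16^D(2D)!\,\|\Xi y\|$.

Consequently $\sigma_{M+1}(H)\ge\exp\{-(2+o(1))D\log D\}$. Lemma 5, with $\Gamma=e^{CM}$, gives
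$$
\mathcal R(P_n,Q_n)\ge n\exp\{-(4/K+o(1))M\log M\}\qquad\text{for all }Q\in\mathcal I_M.
$$
For $0<\epsilon<K/4$, this diverges at $M=\lfloor(K/4-\epsilon)\log n/\log\log n\rfloor$. The total variation distance then tends to one uniformly over $\mathcal I_M$, which completes the proof. ∎
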